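\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Safe Equilibrium without Extra Players or Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe equilibrium, player $i$ acts as an adversary with probability $\epsilon_i$ and best responds otherwise. Ganzfried showed that every finite strategic-form game has such an equilibrium, and that finding one is PPAD-hard for fixed $\epsilon_i<1$. The first proof adds players to the game and the second adds strategies. We give simpler proofs that add neither. Existence, for all parameters, follows by applying Kakutani's theorem to a weighted average of two response correspondences. Hardness, for fixed rational $\epsilon_i<1$, follows from a one-line change of payoffs that cancels the adversary's influence. We also treat irrational $\epsilon_i<1$, where solutions must be given approximately and our reduction makes polynomially many calls to the solver.
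\end{abstract}

\section{Introduction}
\label{se:intro}
A player who follows a Nash equilibrium trusts the opponents to pursue their own interests, while a player who follows a maximin strategy expects them to do as much harm as they can. Ganzfried~\cite{Ganzfried} introduced \emph{$\epsilon$-safe equilibrium} to describe the attitudes in between: player $i$ is hostile with probability $\epsilon_i$ and self-interested with probability $1-\epsilon_i$. The main result of that paper has two parts. Such an equilibrium exists in every finite game (Theorems 1 and 3 there), and computing one is PPAD-hard when the $\epsilon_i$ are constants less than 1 (Theorems 2 and 4 there).

The proofs in~\cite{Ganzfried} are the only earlier ones we know. For existence, the players are split into rational and hostile agents, payoffs are designed for the resulting game of $4$ players (or $2n-1$, when $n>2$), and a Nash equilibrium of that game is translated back. For hardness, each player receives a new strategy, and payoffs are defined in four cases. One then checks that the hostile agents always use the new strategy, that the rational agents never do, and that a profitable deviation in the original game would remain profitable in the enlarged one. Both arguments are written for two players, with the extension to $n$ players indicated in a sentence.

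We work throughout on the original strategy sets. Safe equilibria are by definition the fixed points of $\epsilon W+(1-\epsilon)B$, where $B$ gives the best responses and $W$ the most harmful ones. Kakutani's theorem applies to this correspondence as it stands, so the auxiliary game and the appeal to Nash's theorem both disappear. For hardness, we steer the hostile play onto an \emph{existing} strategy and subtract its contribution from the payoffs. Rational play is free to use that strategy too, so there is no need to show that it is avoided. A single identity then matches the safe equilibria of the new game bijectively with the Nash equilibria of the old one. The outside results used are Kakutani's theorem and the hardness of two-player Nash equilibrium, which is also the starting point in~\cite{Ganzfried}.

The ingredients have familiar precedents. The existence argument adapts Nash's 1950 proof~\cite{Nash}, to which it reduces when $\epsilon=0$. The idea of forcing hostile play onto a known pure strategy is Ganzfried's. Mixing a fixed strategy with a freely chosen one underlies Selten's perturbed games~\cite{Selten} and the restricted Nash response~\cite{Johanson}. It is standard that such a mixture can be absorbed into the payoffs, and our reduction runs that substitution backwards. We also use the standard fact that best responses are unaffected by a payoff term depending only on the opponent's strategy (see, e.g.,~\cite{Moulin}). Players who are malicious with a given probability were studied earlier, in congestion games, by Gairing~\cite{Gairing}.

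\section{Safe Equilibrium}
\label{se:se}
Consider a game with $n\ge2$ players. Player $i$ has a finite nonempty set $S_i$ of pure strategies, a simplex $\Sigma_i$ of mixed strategies, and an expected payoff function $u_i$ on $\Sigma=\prod_i\Sigma_i$. We identify pure strategies with vertices of $\Sigma_i$, and write $(x,\sigma_{-i})$ for the profile $\sigma$ with player $i$'s strategy replaced by $x$.

Each player $i$ has a parameter $\epsilon_i\in[0,1]$ and a \emph{target} $h(i)$, where $h(1)=2$ and $h(i)=1$ for $i\ge2$. The best responses and the most harmful responses of player $i$ to $\sigma$ are
\[
B_i(\sigma)=\argmax_{x\in\Sigma_i}u_i(x,\sigma_{-i}),
\qquad
W_i(\sigma)=\argmin_{x\in\Sigma_i}u_{h(i)}(x,\sigma_{-i}).
\]

\begin{definition}
\label{de:se}
A profile $\sigma$ is an \emph{$\epsilon$-safe equilibrium} if for every $i$ we can write $\sigma_i=\epsilon_i\tau_i+(1-\epsilon_i)\rho_i$ with $\tau_i\in W_i(\sigma)$ and $\rho_i\in B_i(\sigma)$.
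\end{definition}

The case $n=2$ is Definition 1 of~\cite{Ganzfried}. The case $n>2$, $\epsilon_1=0$ is Definition 2 there, in which player 1 simply best responds. The two theorems below therefore cover both definitions.

We use Kakutani's theorem~\cite{Kakutani} in the following form. Let $K\subseteq\mathbb{R}^d$ be nonempty, compact and convex, and let $F$ assign a nonempty convex set $F(z)\subseteq K$ to each $z\in K$. If the graph $\{(z,z'):z'\in F(z)\}$ is closed, then $z\in F(z)$ for some $z$.

\begin{theorem}
\label{th:existence}
Every finite $n$-player game has an $\epsilon$-safe equilibrium for every $\epsilon\in[0,1]^n$.
\end{theorem}
\begin{proof}
We need a profile $\sigma\in\Sigma$ that lies in
\[
F(\sigma)=\prod_i\bigl(\epsilon_iW_i(\sigma)+(1-\epsilon_i)B_i(\sigma)\bigr).
\]
Since $W_i(\sigma)$ and $B_i(\sigma)$ are nonempty faces of $\Sigma_i$, the set $F(\sigma)\subseteq\Sigma$ is nonempty and convex. The triples $(\sigma,\tau,\rho)\in\Sigma^3$ with $\tau_i\in W_i(\sigma)$ and $\rho_i\in B_i(\sigma)$ for all $i$ form a compact set, because they are defined by weak inequalities between continuous functions. The graph of $F$ is a continuous image of this set, so it is closed, and Kakutani's theorem applies.
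\end{proof}

For hardness we reduce from the problem of finding a Nash equilibrium of a two-player game with rational payoffs. Chen, Deng and Teng proved that this problem is PPAD-complete~\cite[Theorem 1.1]{CDT}.

\begin{theorem}
\label{th:hardness}
Fix $n\ge2$ and rational constants $\epsilon_1,\ldots,\epsilon_n\in[0,1)$. Finding an $\epsilon$-safe equilibrium of an $n$-player game is PPAD-hard.
\end{theorem}
\begin{proof}
We may assume $n=2$, since further players with one strategy each satisfy Definition~\ref{de:se} automatically. Let $G$ be a two-player game, with payoffs shifted and scaled to lie in $[0,1)$. Choose any pure strategies $a_1\in S_1$ and $a_2\in S_2$. For $\{i,j\}=\{1,2\}$, listing player $i$'s strategy first, define a game $G'$ on the same strategy sets by
\begin{equation}
\label{eq:payoff}
u'_i(s_i,s_j)=u_i(s_i,s_j)-\epsilon_j\,u_i(s_i,a_j)-\mathbf{1}[s_j=a_j].
\end{equation}
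As $s_j$ varies, the first term changes by less than 1 and the second does not change. Hence $a_j$ is always player $j$'s unique most harmful response in $G'$.

The $\epsilon$-safe equilibria of $G'$ are therefore the profiles of the form $\sigma_j=\epsilon_ja_j+(1-\epsilon_j)\rho_j$, $j=1,2$, in which each $\rho_i$ maximizes $u'_i(\cdot,\sigma_j)$. For any profile of this form and any $x\in\Sigma_i$, linearity gives
\begin{equation}
\label{eq:identity}
u'_i(x,\sigma_j)=(1-\epsilon_j)\,u_i(x,\rho_j)-\sigma_j(a_j).
\end{equation}
Since $\epsilon_j<1$, the functions $u'_i(\cdot,\sigma_j)$ and $u_i(\cdot,\rho_j)$ have the same maximizers. So $\sigma$ is an $\epsilon$-safe equilibrium of $G'$ exactly when $\rho$ is a Nash equilibrium of $G$. Both $G'$ and $\rho_j=(\sigma_j-\epsilon_ja_j)/(1-\epsilon_j)$ can be computed in polynomial time.
\end{proof}

To illustrate the reduction, take the game of Chicken from~\cite{Ganzfried}, shown on the left of Figure~\ref{fi:chicken}. Let $\epsilon_1=\epsilon_2=\frac12$ and let each $a_j$ be ``straight.'' This is already the unique most harmful action, so we can skip the rescaling and the last term of~\eqref{eq:payoff}, which gives the game on the right. The Nash equilibria of Chicken have swerving probabilities $(1,0)$, $(0,1)$ and $(0.9,0.9)$. The $\epsilon$-safe equilibria of the new game are obtained by halving these numbers: $(0.5,0)$, $(0,0.5)$ and $(0.45,0.45)$.

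\begin{figure}[ht]
\[
\begin{bmatrix}
(0,0)&(-1,1)\\
(1,-1)&(-10,-10)
\end{bmatrix}
\qquad\longrightarrow\qquad
\begin{bmatrix}
(0.5,0.5)&(-0.5,6)\\
(6,-0.5)&(-5,-5)
\end{bmatrix}
\]
\caption{Chicken before and after the hostile contribution is subtracted. The actions are ordered swerve, straight.}
\label{fi:chicken}
\end{figure}

\section{Computing safe equilibrium with irrational parameters}
\label{se:irrational}
Rational parameters are the natural setting for exact computation. If $\epsilon_j$ is irrational, and player $j$'s unique best and most harmful responses are two different pure strategies, then no safe equilibrium has rational coordinates. One can still ask for a safe equilibrium to a requested precision. That problem is PPAD-hard under polynomial-time Turing reductions for all fixed real $\epsilon_i\in[0,1)$, by the same construction.

Call a profile a \emph{$\delta$-equilibrium} if no player gains more than $\delta$ by deviating. Finding a $1/m$-equilibrium of an $m\times m$ game $G$ with rational payoffs in $[0,1]$ is PPAD-complete~\cite[Theorem 1.2]{CDT}. As before we may take $n=2$. Fix a rational constant $c$ with $0<c\le\min_j(1-\epsilon_j)$, and let $\delta$ be a sufficiently small constant rational multiple of $1/m$.

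Suppose that the rationals $\alpha_j\ge0$ satisfy $\alpha_j\le\epsilon_j\le\alpha_j+c\delta$, and build $G'$ with $\alpha_j$ in place of $\epsilon_j$. The unique most harmful response is still $a_j$, so an $\epsilon$-safe equilibrium of $G'$ has the form
\[
\sigma_j=\epsilon_ja_j+(1-\epsilon_j)\rho_j=\alpha_ja_j+(1-\alpha_j)y_j.
\]
Here $y_j$ is the mixture of $a_j$ and $\rho_j$ with coefficient $(\epsilon_j-\alpha_j)/(1-\alpha_j)\le\delta$ on $a_j$. Identity~\eqref{eq:identity}, applied to $\alpha_j$ and $y_j$, shows that $\rho_i$ is a best response to $y_j$ in $G$. Hence $y$ is a $\delta$-equilibrium of $G$. Knowing $\sigma$ to within $c\delta$ in $\ell_1$ gives $y$ to within $\delta$. Setting negative entries to zero and normalizing then gives an $O(\delta)$-equilibrium, and thus a $1/m$-equilibrium.

A suitable pair $(\alpha_1,\alpha_2)$ occurs among the $O(m^2)$ pairs of multiples of $c\delta$ in $[0,1-c]$. We try them all and test each answer in $G$. This search is the price of letting $G'$ depend on $\epsilon$, which Ganzfried's enlarged game does not.

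\section{Conclusion}
Both existence and hardness of safe equilibrium can be read from the correspondence $\epsilon W+(1-\epsilon)B$. It inherits the hypotheses of Kakutani's theorem from $W$ and $B$, which gives existence for all parameters. For two players with $\epsilon_i<1$, the payoffs~\eqref{eq:payoff} make $W$ constant and cancel its effect on $B$. What remains is the Nash equilibrium problem of the original game, after an affine change of variables.

\end{document}
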